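# How safe can a test for an order be? Minimax bounds for arbitrary partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for an order restriction commits a Type III error if it rejects the null hypothesis when the order is false. Davidov (2026) guards against such errors by pre-testing the order with the distance test, which is the likelihood ratio test under normality. We ask how large a violation of the order can escape this safeguard, and whether any test does better. The setting is a normal vector with identity covariance, fixed error probabilities, and an arbitrary partial order on the $m$ means. We find, up to constants, the Euclidean distance at which the distance test becomes reliable. We determine the minimax distance to within a logarithmic factor, and characterize the sequences of orders for which the distance test is rate optimal. For every partial order, violations whose squared size is a large multiple of $m/\log^{5/4}m$ can be detected. For the simple and umbrella orders, for grids with a fixed number of factors, and for the positive orthant, the minimax squared distance is of exact order $m/\log^3m$, whereas the distance test requires order $m$.

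## 1 Introduction

Two testing problems are central to order restricted inference (Robertson et al. 1988, Silvapulle and Sen 2005). Let $\mathcal C$ be the cone of mean vectors that obey an order, and let $\mathcal L$ be the largest subspace it contains. The Type A Problem is
$$H_0:\theta\in\mathcal L\quad\text{versus}\quad H_1:\theta\in\mathcal C\setminus\mathcal L,\tag{1}$$
and the Type B Problem is
$$H_0':\theta\in\mathcal C\quad\text{versus}\quad H_1':\theta\notin\mathcal C.\tag{2}$$
Both are usually handled by the distance test (DT). For (2), see Robertson and Wegman (1978).

Rejecting $H_0$ when $\theta\notin\mathcal C$ is a Type III error. Davidov (2026) showed that the DT for (1) is prone to such errors. He proposed rejecting $H_0$ only if the DT for (2) first issues a certificate of validity, and proved that the probability of a Type III error then vanishes at each fixed $\theta\notin\mathcal C$ as the sample grows. He also stressed that these errors are most dangerous in high dimensions, and left open how to balance them against power.

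A guarantee at each fixed $\theta$ does not say which violations a given experiment rules out. We therefore study the smallest distance from $\mathcal C$ beyond which Type III errors are uniformly unlikely, subject to a bound on the loss of power. For independent normal observations of known equal variance and an arbitrary partial order, we bound this distance from both sides in terms of a combinatorial profile of the order. The bounds identify exactly when the DT certificate is rate optimal. It is optimal for the tree order. For the simple order on $m$ means it needs about $\log^3m$ times as many observations as the best certificate.

The closest earlier results concern particular cones. Juditsky and Nemirovski (2002) showed that testing positivity, monotonicity or convexity of a smooth function is nearly as hard as estimating it. For the orthant, Blanchard et al. (2018) placed the minimax squared distance between multiples of $m/\log^3m$ and $m$. We close that gap. Baraud et al. (2005) test (2) by comparing local means, and measure separation in a supremum-type distance. Wei et al. (2019) study the optimality of the DT against cone alternatives such as (1). General partial orders have been studied in query and sampling models (Fischer et al. 2002, Aliakbarpour et al. 2019).

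Our tools include polynomial approximation and moment matching, as developed by Lepski et al. (1999) and Cai and Low (2011); see also Kania et al. (2025). The main new ingredient is a procedure that locates violated constraints of an arbitrary order from noisy data.

Section 2 introduces the profile and analyzes the DT. Section 3 contains the minimax results, Section 4 gives examples, and Section 5 discusses what remains open. Proofs are in Appendix A.

## 2 The distance test and uniform safety

Let $X\sim\mathcal N_m(\theta,I)$. The mean of $n$ observations takes this form after multiplication by $\sqrt n$. Each squared radius below is therefore proportional to the sample size needed to guard against violations of a given size.

Let $\prec$ be a strict partial order on $\{1,\dots,m\}$ with at least one comparable pair. Put
$$\mathcal C=\{\theta:\theta_i\le\theta_j\text{ whenever }i\prec j\},\qquad \mathcal L=\mathcal C\cap(-\mathcal C),$$
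and let $d(\theta)$ be the Euclidean distance from $\theta$ to $\mathcal C$.

Fix $\alpha,\beta,\gamma\in(0,1/2)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta$ and $\gamma$, and on the dimension $q$ where one is specified. Tests may be randomized.

The DT statistics for (1) and (2) are $T=\|\Pi(X\mid\mathcal C\cap\mathcal L^\perp)\|^2$ and $T'=d(X)^2$, where $\Pi$ denotes projection. Their upper $\alpha$ and $\gamma$ quantiles at $\theta=0$ are $c_\alpha$ and $c'_\gamma$. Davidov's test $T^{\rm SAFE}$ rejects $H_0$ when $T\ge c_\alpha$ and $T'<c'_\gamma$.

**Definition 2.1.** The *safety radius* of a test for (1) is the infimum of all $\delta\ge0$ such that the test rejects with probability at most $\beta$ whenever $d(\theta)>\delta$.

A *certificate* is a rule that is issued with probability at least $1-\gamma$ at every $\theta\in\mathcal C$. Its *radius* is the infimum of all $\delta\ge0$ such that it is issued with probability at most $\beta$ whenever $d(\theta)>\delta$. We write $r_{\rm DT}$ for the radius of the certificate $\{T'<c'_\gamma\}$.

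An antichain is a set of mutually incomparable indices.

**Definition 2.2.** Choose a largest antichain and call the $k\ge1$ indices outside it *hubs*. Attach each member of the antichain that is comparable to some hub to one such hub. Do so in a way that minimizes $\sum_ib_i^2$, where $b_i$ is the number of indices attached to hub $i$. Put
$$s_i=1+\log(1+b_i),\qquad \ell=1+\log k,\qquad D_a=\sum_{\text{hubs }i}s_i\min\{1,s_i/\ell\}^a\quad(a\ge0).$$

Each hub, together with the indices attached to it, forms a tree order, possibly inverted. The attachment is an optimal semi-matching in the sense of Harvey et al. (2006). Our results hold however ties are broken. Note that $D_a$ is nonincreasing in $a$ and that $D_a\ge k/\ell^a$.

**Theorem 2.1.** *For every partial order,*
$$r_{\rm DT}=\sqrt{c'_\gamma}+\Phi^{-1}(1-\beta)\qquad\text{and}\qquad r_{\rm DT}^2\asymp D_0 .$$
*If there are at least two comparable pairs, the safety radius of $T^{\rm SAFE}$ equals $r_{\rm DT}$.*

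Thus $r_{\rm DT}^2\asymp\log m$ for the tree order and $r_{\rm DT}^2\asymp m$ for the simple order. Large antichains make isotonic *estimation* hard (Han et al. 2019). Here the difficulty is governed by the indices outside the antichain.

## 3 Optimal safe tests

### 3.1 Formulation

Call a test for (1) *$\gamma$-faithful* if its power at every $\theta\in\mathcal C$ is at least $\mathbb P_\theta(T\ge c_\alpha)-\gamma$. We seek a $\gamma$-faithful test with the smallest safety radius. Let $r_*$ be the infimum of the radii of all certificates. This is the minimax separation distance for (2).

**Theorem 3.1.** *For every partial order the following hold.*

1. *The test that rejects when $T\ge c_\alpha$ and a certificate of radius $r$ is issued has level at most $\alpha$. It is $\gamma$-faithful, and its safety radius is at most $r$.*
2. *If any $\gamma$-faithful test has safety radius $\delta$, then $r_*\le C(1+\delta)$.*

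So, up to constants, nothing is lost by pre-testing. It remains to find the best certificate.

### 3.2 The classical orders

The DT responds weakly to a violation that is small relative to the noise. The following function amplifies such violations. Let $\tau_K$ be the Chebyshev polynomial of degree $K\ge1$, let $\zeta$ be standard normal, and put
$$f_K(z)=\tau_K\Big(1+\frac{z}{2\sqrt K}\Big)^2e^{-z^2/4},\qquad g_K(x)=\mathbb Ef_K(x+\mathrm i\zeta)+e^{K/2}\,\mathbb I\{x\ge\sqrt K\}.$$

**Lemma 3.1.** *The function $g_K$ is real, and $|g_K|\le e^{5K}$. Its mean $h_K(x)=\mathbb Eg_K(x+\zeta)$ is nonnegative, is at most $2$ for $x\le0$, and satisfies*
$$h_K(x)\ge H_K(x):=\tfrac14\exp\big\{\tfrac12\min(K^{3/4}\sqrt x,\,K)\big\}\qquad(x\ge0).$$

When $K$ is a small multiple of $\log m$, the noise in $g_K$ averages out over $m$ constraints. A violation of size $K^{-3/2}$ is then already visible. This is the source of the factor $\log^3m$ below.

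**Theorem 3.2.** *Let $m\ge2$. For the simple order, every umbrella order, and the coordinatewise order on any grid with $q$ factors,*
$$r_*^2\asymp\frac{m}{\log^3m},\qquad r_{\rm DT}^2\asymp m .$$
*The same holds when $\mathcal C$ is the orthant $\mathbb R^m_+$.*

For the orthant, the lower bound is due to Blanchard et al. (2018).

### 3.3 The general case

An order has *dimension at most $q$* if it is the intersection of $q$ linear orders. This includes the coordinatewise order on any finite set of points in $\mathbb R^q$.

**Theorem 3.3.** *For every partial order,*
$$cD_3\le r_*^2\le CD_{5/4}.\tag{3}$$
*If the order has dimension at most $q$, then also*
$$r_*^2\le C\Big\{D_3+\frac{k\log^4(e\ell)}{\ell^3}\Big\}\le 2CD_3\log^4(e\ell).\tag{4}$$

By Theorem 3.2, the exponent $3$ in the lower bound cannot be reduced. Although the exponents in (3) differ, they settle when the DT is optimal.

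**Corollary 3.1.** *Let $\kappa=D_1/D_0$. For every partial order,*
$$c\kappa^3\le\frac{r_*^2}{r_{\rm DT}^2}\le C\kappa\qquad\text{and}\qquad r_*^2\le\frac{Cm}{\log^{5/4}m}.$$
*Hence $r_{\rm DT}/r_*$ is bounded along a sequence of orders if and only if $\kappa$ is bounded away from zero. If $m\to\infty$ and $\log k/\log m\to1$, then $r_{\rm DT}/r_*\to\infty$.*

In words, the DT is rate optimal exactly when a fixed share of $D_0$ comes from trees whose size is at least a constant times a fixed positive power of the number of hubs.

The upper bound in (3) is the hardest part. An order may have about $m^2$ constraints, of which only an unknown set of disjoint pairs is violated. Summing $g_K$ over all constraints would bury the signal. We instead use part of the data to search for violations.

The search picks an index at random and examines a sample of the indices above it. If the sample suggests that almost none of them has a low mean, they are all discarded. Large sets can be discarded only a limited number of times, so the search must produce a sparse list containing many violated pairs. Discarding neighborhoods in this way adapts an idea from the graph container method of Kleitman and Winston (1982).

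## 4 Illustrative examples

**Example 4.1 (one control).** For the tree order, $k=1$ and $b_1=m-1$. Hence $r_*^2\asymp r_{\rm DT}^2\asymp\log m$, and the DT certificate is rate optimal.

**Example 4.2 (several controls).** Suppose each of $k\le m/2$ controls lies below each of $m-k$ treatments. This order has dimension at most two, and $s_i\asymp\log(m/k)$. If $k\le m/\log m$, the second term in (4) is $O(D_3)$. Therefore
$$r_{\rm DT}^2\asymp k\log(m/k),\qquad r_*^2\asymp\frac{k\log^4(m/k)}{\log^3m}.$$
The efficiency $r_*^2/r_{\rm DT}^2$ is of order $(1-\log k/\log m)^3$.

**Example 4.3 (regression designs).** Take any $m\ge3$ points in $\mathbb R^q$ whose largest antichain has at most $m/2$ members. Since $\sum s_i^4\le C\sum(1+b_i)\le Cm$, we have $r_{\rm DT}^2\asymp m$ and
$$\frac{cm}{\log^3m}\le r_*^2\le\frac{Cm(\log\log m)^4}{\log^3m}.$$
For a two-level factorial design with a growing number of factors, the constant in this upper bound grows. Corollary 3.1 still shows that the efficiency of the DT is $O(\log^{-5/4}m)$.

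## 5 Summary and discussion

In the normal model considered here, pre-testing is an optimal way to control Type III errors, up to constants, for every partial order. The likelihood ratio test is a rate optimal pre-test only for orders dominated by large trees. Otherwise, a better rate requires a different statistic, and no fixed choice of $\gamma$ will supply it.

The bounds on $r_*$ extend to a known covariance matrix with eigenvalues in $[1,A]$. Adding independent normal noise shows that the Euclidean minimax radius then lies between $r_*$ and $\sqrt A\,r_*$. This covers group sizes with bounded ratios.

Two gaps remain. For orders of unbounded dimension we have not found the exact power of the logarithm. For bounded dimension we do not know whether the factor $\log^4(e\ell)$ is needed. Our constants are also far from optimized, and we make no claim that the new certificates outperform the DT when $m$ is small.

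## Appendix A: Proofs

For $i\prec j$ let $v_{ij}=(\theta_i-\theta_j)_+$ be the violation of the pair. A *matching* is a set of disjoint comparable pairs. Let $V(\theta)$ be the largest value of $\sum v_{ij}^2$ over matchings. Every comparable pair contains a hub, so a matching has at most $k$ pairs.

If $j$ is attached to hub $i'$ and is comparable to hub $i$, then
$$b_{i'}\le b_i+1,\tag{5}$$
since otherwise moving $j$ would reduce $\sum b_i^2$. For $\Lambda\ge1$, let $W(\Lambda)$ consist of all hubs and all indices comparable to a hub with $s_i\le\Lambda$. By (5), each non-hub in $W(\Lambda)$ is attached to a hub with $b_{i'}\le e^{\Lambda-1}$. Hence
$$|W(\Lambda)|\le k+ke^{\Lambda-1}\le ke^\Lambda.\tag{6}$$

*Splitting.* Apply an orthogonal $J\times J$ matrix with first column $J^{-1/2}\mathbf 1$ to $X$ and $J-1$ auxiliary standard normal vectors. This gives $J$ independent $\mathcal N_m(\theta/\sqrt J,I)$ vectors. Since $\mathcal C$ is a cone, we may use a fixed number of independent copies of $X$ at the cost of a constant factor in the radius. By majority vote, we may also replace $\beta,\gamma$ by any other numbers in $(0,1/2)$ at such a cost.

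The first lemma is a Euclidean form of a standard fact in monotonicity testing (Fischer et al. 2002, Berman et al. 2014).

**Lemma A.1.** *If $y\ge0$ and $v_{ij}\le y_i+y_j$ for all $i\prec j$, then $d(\theta)\le\|y\|$. Moreover, $V(\theta)/2\le d(\theta)^2\le2V(\theta)$.*

*Proof.* The vector $\eta_j=\max_{i\preceq j}(\theta_i-y_i)$ lies in $\mathcal C$ and satisfies $|\eta_j-\theta_j|\le y_j$. This proves the first claim. Repairing a pair costs at least $v_{ij}^2/2$ in squared distance, so $d^2\ge V/2$.

For the last bound, build a matching greedily in decreasing order of violation. Let $y_i$ be the violation of the matched pair containing $i$, or zero if there is none. Every violated pair meets a matched pair with at least as large a violation. The first claim therefore gives $d^2\le\|y\|^2\le2V$. ∎

**Lemma A.2.** *The indices can be split into blocks $P_1,P_2,\dots$ so that, whenever $i\prec j$, the block of $i$ is no later than that of $j$. This can be done together with a matching of at least $k/2$ pairs, in which each pair lies in one block and its lower member is minimal in that block.*

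*Proof.* We show by induction that the unmatched indices can be made an antichain. At least $k$ indices are then matched.

Let $A$ be the set of minimal indices. For $Y\subseteq A^c$, let $\Gamma(Y)$ be the set of members of $A$ lying below some member of $Y$. If $|\Gamma(Y)|\ge|Y|$ for all $Y$, Hall's theorem matches $A^c$ into $A$, and one block suffices.

Otherwise, note that closing $Y$ downward within $A^c$ does not change $\Gamma(Y)$. So there is an inclusion-minimal nonempty set $Y$, closed downward in $A^c$, with $|\Gamma(Y)|\le|Y|$. In fact $|\Gamma(Y)|=|Y|$. This is clear if $|Y|=1$, and otherwise follows from minimality on deleting a maximal member of $Y$. Taking downward closures now gives $|\Gamma(Y')|\ge|Y'|$ for all $Y'\subseteq Y$. Thus $Y$ and $\Gamma(Y)$ can be perfectly matched. Their union is closed downward in the whole order. Take it as $P_1$ and apply the induction hypothesis to the rest. ∎

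**Proof of Theorem 2.1:**

Write $X=\theta+Z$. For $\theta\notin\mathcal C$, let $u$ be the unit vector along $\theta-\Pi(\theta\mid\mathcal C)$. It lies in the polar cone, so $d(X)\ge u^TX=d(\theta)+u^TZ$. Hence
$$\mathbb P_\theta(T'<c'_\gamma)\le\Phi\big(\sqrt{c'_\gamma}-d(\theta)\big).\tag{7}$$

Now let $\theta_0$ be in the relative interior of a facet of $\mathcal C$, with outer unit normal $u$. From $d(Z)\ge u^TZ$ and $\gamma<1/2$ we get $c'_\gamma>0$. At $\theta=t\theta_0+\delta u$ we have $d(\theta)=\delta$, and $d(X)\to(\delta+u^TZ)_+$ as $t\to\infty$. So (7) is attained in the limit, which gives the formula for $r_{\rm DT}$.

If there are two comparable pairs, then $\dim\mathcal L\le m-2$ and we may take $\theta_0\notin\mathcal L$. Then $T\to\infty$ along the same path. This proves the claim about $T^{\rm SAFE}$.

Since $d$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}d(Z)\le1$. By Chebyshev's inequality, $|\sqrt{c'_\gamma}-\mathbb Ed(Z)|\le\gamma^{-1/2}$. Thus $r_{\rm DT}^2\asymp1+\mathbb Ed(Z)^2$, and it suffices to show that $\mathbb Ed(Z)^2\asymp D_0$.

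For the lower bound, pair each hub having $b_i\ge1$ with the attached index that gives the largest violation of $Z$. The usual estimate for a maximum of normals shows that the expected squared violation is at least $cs_i$. By Lemma A.1, $\mathbb Ed(Z)^2\ge c\sum_{b_i\ge1}s_i$. The matching in Lemma A.2 gives $\mathbb Ed(Z)^2\ge k/4$, which accounts for the other hubs.

For the upper bound, put $y_i=|Z_i|+2\sqrt{s_i+1}$ for hubs. Put $y_j=(|Z_j|-2\sqrt{s_{i'}})_+$ if $j$ is attached to $i'$, and $y_j=0$ for isolated indices. By (5), $|Z_i-Z_j|\le y_i+y_j$ for every comparable pair. Also $\mathbb Ey_j^2\le e^{-2s_{i'}}\le1/b_{i'}$ for attached indices. Lemma A.1 gives $\mathbb Ed(Z)^2\le CD_0$. ∎

**Proof of Theorem 3.1:**

Part 1 follows from the definitions. For part 2, choose $i\prec j$ with $i$ minimal and $j$ maximal. If $\theta\in\mathcal C$ and $t>0$, then $\theta+te_j$ and $\theta-te_i$ lie in $\mathcal C$, at distance at least $t/\sqrt2$ from $\mathcal L$.

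At any such point, $\sqrt T$ is at least the inner product of $X$ with the unit vector along the $\mathcal L^\perp$ component of its mean. So the DT has power at least $\Phi(t/\sqrt2-\sqrt{c_\alpha})$ there.

Let $\varphi$ be the given test, and fix $t$ large. Consider the three events
$$\{\varphi\text{ rejects at }X+te_j\},\qquad\{\varphi\text{ rejects at }X-te_i\},\qquad\{X_i-X_j\le1\}.$$
Each has probability at least $1/2+c$ throughout $\mathcal C$. They have probability at most $1/2-c$ if, respectively, $d(\theta+te_j)>\delta$, $d(\theta-te_i)>\delta$, or $v_{ij}>2$.

Every pair other than $(i,j)$ avoids $j$ or avoids $i$. So if none of these three inequalities holds, Lemma A.1 gives $V(\theta)\le4\delta^2+4$. Split $X$ into a large fixed number of copies, and issue a certificate when each event occurs for a majority of them. Its radius is at most $C(1+\delta)$. ∎

**Proof of Lemma 3.1:**

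We use $\tau_K(w)=\frac12\{(w+\sqrt{w^2-1})^K+(w-\sqrt{w^2-1})^K\}$. For complex $w$ this gives $|\tau_K(w)|\le(1+2|w|)^K$, so
$$|f_K(x+\mathrm iy)|\le9^K\exp\{\tfrac23\sqrt K(|x|+|y|)-x^2/4+y^2/4\}.$$
Integrating in $y$ and maximizing in $x$ yields $|g_K|\le2\sqrt2\,9^Ke^{8K/9}+e^{K/2}\le e^{5K}$. By symmetry of $\zeta$, $g_K$ is real.

If $\zeta'$ is an independent copy of $\zeta$, the law of $\zeta'+\mathrm i\zeta$ is rotation invariant. The mean value property of the entire function $f_K$ therefore gives
$$h_K(x)=f_K(x)+e^{K/2}\Phi(x-\sqrt K)\ge0 .$$
The second term is at most $1/2$ for $x\le0$, and at least $e^{K/2}/2$ for $x\ge\sqrt K$.

Put $x=4\sqrt K\,u$, so that $f_K(x)=\tau_K(1+2u)^2e^{-4Ku^2}$. For $-1\le u\le0$ we have $|\tau_K(1+2u)|\le1$. For $u<-1$ we have $|\tau_K(1+2u)|\le(4|u|)^K\le e^{2Ku^2}$. Thus $f_K(x)\le1$ for $x\le0$.

For $0\le u\le1/4$, we have $\tau_K(1+2u)\ge\frac12(1+2\sqrt u)^K\ge\frac12\,4^{K\sqrt u}$ and $4u^2\le\sqrt u/2$. Hence $f_K(x)\ge\frac14e^{2K\sqrt u}=\frac14e^{K^{3/4}\sqrt x}$ for $0\le x\le\sqrt K$. ∎

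**Proof of Theorem 3.2:**

The listed orders have $k\ge m/3$, so $D_0\asymp m$ and $D_3\ge cm/\log^3m$. The claim about $r_{\rm DT}$ follows from Theorem 2.1. The lower bound on $r_*$ follows from (3), whose proof does not use the present theorem.

For the orthant, the proof of Theorem 2.1 applies with $\mathbb Ed(Z)^2=m/2$. The lower bound follows from the second construction in the proof of (3), with $k=m$ and $\theta_j=\xi_j$.

For the upper bound, we find unit vectors $a_e$, with $a_e^T\theta\le0$ on $\mathcal C$, and weights $w_e\ge1$ such that
$$d(\theta)^2\le C\sum_ew_e(a_e^T\theta)_+^2,\qquad\sum_ew_e\le Cm,\qquad\max_i\sum_{e:\,a_{ei}\ne0}w_e\le C\log^6m.\tag{8}$$
For the orthant, take the negative coordinate vectors with unit weights.

*The simple order.* Label the indices $0,\dots,m-1$. Let $e=(J,J')$ range over pairs of dyadic intervals in which $J'$ starts immediately after $J$. Call the last index of $J$ the junction of $e$. If $|J|=2^l$ and $|J'|=2^{l'}$, say that $e$ has type $(l,l')$, and put
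$$w_e=(l+1)^2(l'+1)^2,\qquad\lambda_e=\min(|J|,|J'|),\qquad\Delta_e=(\bar\theta_J-\bar\theta_{J'})_+ .$$
Let $a_e$ be the normalized contrast of the two averages. Then $\lambda_e\Delta_e^2\le2(a_e^T\theta)_+^2$. There are at most $m2^{-\max(l,l')}$ pairs of type $(l,l')$, and each index lies in at most two of them. This gives the last two bounds in (8).

Let $y_i$ be the sum of $\Delta_e$ over all $e$ whose junction is within $2\lambda_e$ of $i$. For $i<j$, split the indices strictly between them into maximal dyadic intervals. Their lengths strictly increase and then strictly decrease, with at most one tie at the top. Add $\{i\}$ and $\{j\}$ at the ends. Each consecutive pair $e$ then has its junction within $2\lambda_e$ of $i$ or of $j$. Telescoping the averages gives $\theta_i-\theta_j\le y_i+y_j$.

At most five pairs of each type enter $y_i$, and each $e$ enters at most $5\lambda_e$ of the $y_i$. By the Cauchy–Schwarz inequality, $\|y\|^2\le C\sum w_e\lambda_e\Delta_e^2$. Lemma A.1 completes the proof of (8).

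*Umbrellas and grids.* For an umbrella, use the construction on each branch and add the two vectors $y$.

For a grid, let $\Pi_h$ perform isotonic regression along every line parallel to axis $h$. By the min–max formula, isotonic regression preserves pointwise inequalities between its inputs. Hence $\Pi_h$ preserves monotonicity along the other axes, and $\Pi_1\cdots\Pi_q\theta\in\mathcal C$. Projections are nonexpansive, so $d(\theta)\le\sum_h\|\theta-\Pi_h\theta\|$. Using the construction on every line gives (8).

*The certificate.* Bounded $m$ is covered by the DT, so let $m$ be large and put $K=\lfloor(\log m)/25\rfloor$. Refuse the certificate if
$$\max_ea_e^TX>2\sqrt{\log m}\qquad\text{or}\qquad U:=\sum_ew_eg_K(a_e^TX)>2\sum_ew_e+m .$$
The Efron–Stein inequality and (8) give $\operatorname{Var}U\le Cm^{7/5}\log^{12}m=o(m^2)$. On $\mathcal C$ we have $\mathbb EU\le2\sum w_e$. Together with a union bound for the maximum, this shows that the probability of refusal tends to zero uniformly on $\mathcal C$.

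If some $a_e^T\theta$ exceeds $3\sqrt{\log m}$, the first criterion detects it. For $x\le3\sqrt{\log m}$, Lemma 3.1 and the inequality $e^{y/2}\ge cy^4$, $y\ge0$, give $h_K(x)\ge cK^3x_+^2$. So in the remaining case $\mathbb EU\ge cK^3d(\theta)^2$. Refusal then has probability tending to one whenever $d(\theta)^2\ge Cm/K^3$. ∎

The next lemma is the moment matching construction of Juditsky and Nemirovski (2002), modified to allow an atom that is rarer and farther away.

**Lemma A.3.** *Let $1\le s\le K$ with $K$ an integer. Put $M=\sqrt K/5$ and $t=s^2/(20K^{3/2})$. There are laws $\mu_0$ on $[0,M]$ and $\mu_1$ on $[0,M]\cup\{-t\}$, with $\mu_1\{-t\}\ge e^{-s}$, whose convolutions with $\mathcal N(0,1)$ are within $e^{-K}$ in total variation.*

*Proof.* Let $x_0,\dots,x_K$ be the extremal points of $\tau_K(1-2x/M)$ on $[0,M]$. Lagrange interpolation gives $p(-t)=\sum\omega_lp(x_l)$ for every polynomial $p$ of degree at most $K$. The $\omega_l$ alternate in sign, so
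$$\sum|\omega_l|=\tau_K(1+2t/M)\le e^{2K\sqrt{t/M}}=e^s .$$
The measures $\sum\omega_l^+\delta_{x_l}$ and $\delta_{-t}+\sum\omega_l^-\delta_{x_l}$ have the same mass, which is at most $e^s$. They also have the same first $K$ moments. Normalize them to obtain $\mu_0$ and $\mu_1$.

Let $\epsilon_l$ be the difference of their $l$th moments, so that $|\epsilon_l|\le2M^l$. The Hermite expansion and the Cauchy–Schwarz inequality bound the total variation by
$$\tfrac12\Big(\sum_{l>K}\epsilon_l^2/l!\Big)^{1/2}\le\Big(\sum_{l>K}(e/25)^l\Big)^{1/2}\le e^{-K}.\qquad∎$$

**Proof of Theorem 3.3, lower bound:**

By splitting, assume $\beta=\gamma=1/100$.

*First construction.* Every hub lies below some member of the antichain or above some member, and none does both. Reversing the order if necessary, assume that the lower hubs carry at least half of the part of $D_3$ coming from hubs with $b_i\ge1$.

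For each lower hub with $b_i\ge1$, apply Lemma A.3 with $s=s_i$ and $K_i=\lceil s_i+\ell+5\rceil$. The resulting $t_i$ satisfies $t_i^2\ge cs_i\min(1,s_i/\ell)^3$.

Define two priors. The means attached to these hubs are drawn independently, from the corresponding $\mu_0$ under the first prior and from $\mu_1$ under the second. Upper hubs have mean $\max_i\sqrt{K_i}/5$, and all other means are zero. The first prior is supported on $\mathcal C$. The two laws of $X$ differ in total variation by at most $\sum b_ie^{-K_i}\le e^{-7}$.

Under the second prior, hub $i$ has an attached mean equal to $-t_i$ with probability at least $1-\exp(-b_ie^{-s_i})\ge1/6$. Put $\sigma=\sum t_i^2$. The sum of $t_i^2$ over hubs for which this happens is at most $\sigma$ and has mean at least $\sigma/6$. It is therefore at least $\sigma/12$ with probability at least $1/12$. In that event $d(\theta)^2\ge\sigma/24$.

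A certificate with squared radius below $\sigma/24$ would be refused with probability at least $0.99/12$ under the second prior, and at most $0.01$ under the first. This contradicts the total variation bound. Hence $r_*^2\ge\sigma/24$.

*Second construction.* Apply Lemma A.3 with $s=1$ and $K=\lceil\ell+6\rceil$, and take the blocks and matching of Lemma A.2. Give each index in $P_h$ the mean $hM$. Then subtract independent variables $\xi_j$, drawn from $\mu_0$ or from $\mu_1$, at the lower members of the matched pairs.

Those members are minimal in their blocks, so the first prior is supported on $\mathcal C$. Under the second, each matched pair has violation $t$ with probability at least $1/e$. The total variation is at most $ke^{-K}\le e^{-7}$. The same argument gives $r_*^2\ge ckt^2\ge c'k/\ell^3$. This accounts for the hubs with $b_i=0$, and so $r_*^2\ge cD_3$. ∎

The upper bounds use two more lemmas. One tests a given list of pairs, and the other finds the list.

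**Lemma A.4.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for all large $N$. Let $0<u\le\sqrt{\log N}$ and $R\ge3$ satisfy $\log R\le c_0(\log N)^{3/4}\sqrt u$. Give nonnegative weights $w_{ij}$ to the comparable pairs among at most $N$ indices, with total weight at most $R$ at each index.*

*Then some test rejects with probability at most $N^{-1/2}$ on $\mathcal C$, and with probability at least $1-N^{-1/2}$ whenever the pairs with $v_{ij}\ge u$ have total weight at least $N/R$.*

*Proof.* Let $K=\lfloor(\log N)/25\rfloor$ and $U=\sum_{i\prec j}w_{ij}g_K((X_i-X_j)/\sqrt2)$. On $\mathcal C$, $\mathbb EU\le NR$. Under the stated alternative, $\mathbb EU\ge(N/R)H_K(u/\sqrt2)\ge3NR$, provided $c_0$ is small enough.

Changing one coordinate changes $U$ by at most $2Re^{5K}$. The Efron–Stein inequality gives $\operatorname{Var}U\le NR^2e^{10K}\le R^2N^{7/5}$. Reject when $U>2NR$, and apply Chebyshev's inequality. ∎

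**Lemma A.5.** *Consider a known directed graph on $N$ vertices and an observation $Y\sim\mathcal N_N(\eta,I)$. Let $u>0$, $0<\rho\le1$ and the integer $K$ satisfy $H_K(u)\ge40/\rho$. Put $B=\lceil e^{5K}\rceil$ and assume $N\ge B^{17}$.*

*There is a randomized procedure that outputs a set of arcs, at most $B^6+1$ at each vertex, with the following property. Suppose the graph has at least $\rho N$ disjoint arcs $i\to j$ with $\eta_i\ge u$ and $\eta_j\le-u$. Then, with probability at least $39/40$, the output contains at least $N/B^{11}$ arcs with $\eta_i-\eta_j\ge u$.*

*Proof.* Initially every vertex is *available*. Perform $G=\lfloor N/B^7\rfloor$ rounds as follows.

1. Choose a tail $i$ uniformly from the vertices not previously chosen as tails, whether available or not.
2. Let $S$ be the set of its available out-neighbors, truncated to the first $B^9$. Call the round *full* if $|S|=B^9$.
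3. Choose a uniformly random $S'\subseteq S$ of size $\min(|S|,B^6)$. Output the arcs from $i$ to $S'$, and make $S'$ unavailable.
4. If the round is full and the average of $g_K(-Y_j)$ over $S'$ is at most $3$, make all of $S$ unavailable. Call this a *purge*.

The bound on the number of arcs at a vertex is immediate. There are at most $N/B^9\le2G/B^2$ purges. The hypotheses also give $B\ge160/\rho$ and $G\ge B^{10}$.

*Most averages are accurate.* In a full round, let $\bar h$ be the average of $h_K(-\eta_j)$ over $S$. Call the round *bad* if the average in step 4 differs from $\bar h$ by more than $1$.

Observations at available vertices have never been inspected. So, given the past and $i$, that average has mean $\bar h$. Its variance is at most $2B^2/B^6$, with one contribution from the noise and one from sampling without replacement. A round is thus bad with probability at most $2B^{-4}$. By Markov's inequality there are at most $G/B^3$ bad rounds, except with probability $2/B$. Call this event $E$.

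*Many of the given arcs survive.* Call one of the disjoint arcs in the hypothesis *intact* if its tail has not been chosen and its head is available. Steps 1 and 3 each spoil at most $N/B$ of these arcs in total. On $E$, purges in bad rounds spoil at most $GB^6\le N/B$.

In any other purge, $\bar h\le4$. The heads of the given arcs have $h_K(-\eta_j)\ge40/\rho$, and $h_K\ge0$. They therefore form at most a fraction $\rho/10$ of the purged set. Purged sets are disjoint, so these purges spoil at most $\rho N/10$ arcs. Hence, on $E$, at least $0.9\rho N-3N/B\ge100N/B$ arcs remain intact throughout.

*Many violations are listed.* For any adapted sequence of $G$ events, the number that occur minus the sum of their conditional probabilities has mean zero and variance at most $G$. It is therefore at least $-G/B^4$, except with probability $1/B$. We use this fact twice.

First, apart from such an exception, on $E$ at least $100G/B-G/B^4$ rounds choose the tail of an intact arc. Suppose such a round is neither bad nor a purge. Then $S$ contains some $j$ with $\eta_j<0$. Indeed, if the round is not full, $S$ contains the head of the intact arc. If it is full, then $\bar h>2$ and Lemma 3.1 applies. So at least $99G/B$ rounds have $\eta_i\ge u$ and $\min_{j\in S}\eta_j<0$.

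This property is determined before $S'$ is drawn. Each round having it outputs an arc with $\eta_i-\eta_j\ge u$ with conditional probability at least $B^{-3}$. The second use of the fact gives at least $98G/B^4\ge N/B^{11}$ such arcs. The total probability of failure is at most $4/B\le1/40$. ∎

**Proof of Theorem 3.3, upper bounds:**

By splitting, we may use three independent copies of $X$ and aim for error probabilities $1/3$. The certificate is refused if any of the tests below rejects. Put $p=7/8$ to prove (3), and $p=1/2$ to prove (4).

*Step 1: large violations.* Reject if $X_j-X_{j'}>4\sqrt{\ell+s_i}$ for some pair $j\prec j'$ containing a hub $i$. By (6), hub $i$ belongs to at most $ke^{s_i}$ pairs. The level is therefore at most $\sum_ike^{s_i}e^{-4(\ell+s_i)}\le e^{-7}$. The power exceeds $2/3$ unless
$$v_{jj'}\le5\sqrt{\ell+s_i}\quad\text{for every pair }j\prec j'\text{ and every hub }i\text{ in it.}\tag{9}$$
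If $\ell$ is bounded, (9) gives $V(\theta)\le CD_3$ and we are done. From now on, let $\ell$ exceed a large constant.

*Step 2: the scales.* For a constant $c_1\in(0,1)$ chosen below, put $\Lambda_x=c_1\ell x^p$. Let $\mathcal X$ be the set of $x\in\{1,\frac12,\frac14,\dots\}$ with $\Lambda_x\ge5\log\ell$. It contains $1$, and all its members are at least $\ell^{-2}$.

Say that $\theta$ is *violated at scale $x$* if $W(\Lambda_x)$ contains a matching of at least $ke^{-\Lambda_x}$ pairs with violations in $[x\sqrt\ell,\,8\sqrt\ell]$.

For each $x\in\mathcal X$ we construct a test that has power at least $2/3$ at all such $\theta$, and level at most $128\ell^2e^{-\ell/2}$ on $\mathcal C$. Together with Step 1, the levels sum to less than $1/3$. Write $\Lambda=\Lambda_x$, $W=W(\Lambda)$ and $N=\lceil ke^\Lambda\rceil$. Then $|W|\le N$ and $\ell\le\log N\le2\ell$.

*Step 3: the test at scale $x$ for an arbitrary order.* Set
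$$c_2=c_0/264,\quad c_1=c_2/20,\quad u=x\sqrt\ell/4,\quad\rho=e^{-3\Lambda},\quad K=\lceil c_2\ell\sqrt x\,\rceil .$$
Split $u\mathbb Z$ into its $128/x$ cosets modulo $32\sqrt\ell$. For each coset, let $t_i$ be its point nearest to $X_i^{(1)}$. Draw an arc $i\to j$ when $i,j\in W$, $i\prec j$ and $t_i=t_j$. Add isolated vertices to make $N$ in all.

Run the procedure of Lemma A.5 on $Y=X^{(2)}-t$, whose conditional mean is $\eta=\theta-t$. Give its output unit weights, and apply Lemma A.4 to $X^{(3)}$ with $R=B^{11}$. Reject if this rejects for any coset.

We check the hypotheses of the two lemmas. Since $\frac12\min(K^{3/4}\sqrt u,K)\ge\frac14c_2\ell x^{7/8}=5\Lambda$, we have $H_K(u)\ge40/\rho$. Also $\log B\le6K\le12c_2\ell\sqrt x$. This gives $B^{17}\le e^\ell\le N$ and $\log R\le\frac12c_0\ell\sqrt x\le c_0(\log N)^{3/4}\sqrt u$. The level is therefore at most $(128/x)N^{-1/2}$, as required.

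Suppose $\theta$ is violated at scale $x$. Except with probability $2e^{-5\ell/2}$, we have $|X_i^{(1)}-\theta_i|\le3\sqrt\ell$ throughout $W$. For each pair $i\prec j$ in the violated matching, the interval $[\theta_j+u,\theta_i-u]$ contains a point of $u\mathbb Z$. This point is within $11\sqrt\ell$ of both $X_i^{(1)}$ and $X_j^{(1)}$. So, for its coset, it equals both $t_i$ and $t_j$.

Some coset therefore has at least $(x/128)ke^{-\Lambda}\ge\rho N$ disjoint arcs with $\eta_i\ge u$ and $\eta_j\le-u$. Along every arc, $\eta_i-\eta_j=\theta_i-\theta_j$. Lemmas A.5 and A.4 now give power at least $2/3$.

*Step 4: the test at scale $x$ in dimension at most $q$.* Set $c_1=c_0/(q+5)$ and $u=x\sqrt\ell$. We use the dyadic decomposition familiar from range searching (Bentley 1980).

Rank $W$ in each of the $q$ linear orders. For each $q$-tuple of dyadic intervals of ranks, let $A$ be the set of indices lying in every left half, and $A'$ the set lying in every right half. The products $A\times A'$ partition the comparable pairs of $W$. Each index belongs to at most $Q=\lceil\log_2N\rceil^q$ of the sets $A\cup A'$. Give the pairs in $A\times A'$ weight $1/(|A|+|A'|)$. The total weight at an index is then at most $Q$.

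Suppose $\nu$ pairs of the violated matching lie in $A\times A'$. For any two of them, $(i,j)$ and $(i',j')$,
$$(\theta_i-\theta_{j'})+(\theta_{i'}-\theta_j)\ge2u .$$
So at least $\nu^2/2$ pairs in $A\times A'$ have violation at least $u$. Summing over the products and using the Cauchy–Schwarz inequality, such pairs have total weight at least
$$\frac{(ke^{-\Lambda})^2}{2NQ}\ge\frac NR,\qquad R=8Qe^{4\Lambda}.$$
Since $\log R\le(q+5)\Lambda=c_0\ell\sqrt x\le c_0(\log N)^{3/4}\sqrt u$, Lemma A.4 supplies the test.

*Step 5: summing over scales.* It remains to bound $d(\theta)$ when (9) holds and $\theta$ is violated at no scale. Put $a=2/p-1$ and $x_0=\min\mathcal X$, and take any matching.

The pairs with violation below $x_0\sqrt\ell$ contribute at most $kx_0^2\ell\le Ck(\log\ell)^{a+1}/\ell^a$ to $\sum v^2$. To each other pair assign the largest $x\in\mathcal X$ with $v\ge x\sqrt\ell$. There are two cases.

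- *The pair contains a hub with $s_i\le\Lambda_x$.* It then lies in $W(\Lambda_x)$, and $v\le8\sqrt\ell$ by (9). For each $x$ there are fewer than $ke^{-\Lambda_x}\le k\ell^{-5}$ such pairs. Their total contribution is at most $Ck/\ell^3$.
- *Otherwise, it contains a hub with $s_i>c_1\ell x^p$.* If $x<1$, then $v^2\le4x^2\ell$. If $x=1$, then $v^2\le25(\ell+s_i)$. Either way, $v^2\le Cs_i\min(1,s_i/\ell)^a$. Distinct pairs have distinct hubs, so the total contribution is at most $CD_a$.

By Lemma A.1,
$$r_*^2\le C\{D_a+k(\log\ell)^{a+1}/\ell^a\}.$$
For $p=1/2$ we have $a=3$, which gives (4). For $p=7/8$ we have $a=9/7>5/4$. Since $D_{5/4}\ge k/\ell^{5/4}$, both terms are then at most $CD_{5/4}$, which gives (3). ∎

**Proof of Corollary 3.1:**

We have $D_{5/4}\le D_1$, and Jensen's inequality gives $D_3/D_0\ge\kappa^3$. The bounds on $r_*^2/r_{\rm DT}^2$ follow from Theorems 2.1 and 3.3.

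If $k\le\sqrt m$, then $D_{5/4}\le\sqrt m\,(1+\log m)$. Otherwise $\ell\ge\frac12\log m$, and
$$D_{5/4}\le\ell^{-5/4}\sum s_i^{9/4}\le C\ell^{-5/4}\sum(1+b_i)\le Cm\,\ell^{-5/4}.$$
This proves the bound in terms of $m$.

Finally, $s_i\le C(1+b_i)e^{-s_i/2}$. For every $\varepsilon>0$ it follows that
$$D_1\le\varepsilon D_0+\sum_{s_i>\varepsilon\ell}s_i\le\varepsilon D_0+Cmk^{-\varepsilon/2}.$$
If $m\to\infty$ and $\log k/\log m\to1$, the last term is $o(k)$. Since $D_0\ge k$, we obtain $\kappa\to0$. ∎
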